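\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,mathtools,amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}[1]{{\boldsymbol#1}}
\newcommand{\isdef}{\coloneqq}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\bE}{\boldsymbol{\mathcal{E}}}
\newcommand{\bS}{\boldsymbol{\Sigma}}

\title[Two-sided estimates for weighted total degree approximation]
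{Two-sided error estimates for the weighted total degree approximation
of anisotropic analytic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the uniform approximation on a $d$-dimensional cube, by polynomials
of weighted total degree $q$, of functions that are analytic and bounded in a
product of complex neighborhoods with radii $\tau_1\le\tau_2\le\dots$. The
dimension weighted fast multipole method of Harbrecht, Multerer and Quizi
rests on an error bound of the form $2^de^{-q}$ times the size of an index
set, stated for summable inverse radii. We prove a smaller bound for
arbitrary radii. For square summable inverse radii, it is
$\mathcal{O}(3^me^{-q})$ uniformly in $d$, where $m$ is, up to one, the
largest number of variables in a single monomial of the ansatz space. In
fixed dimension, the worst-case error has the exact order $q^{-1/2}e^{-q}$.
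For radii of order $k^r$ with $r>0$, its supremum over $d$ is
$e^{-q}2^{(1+o(1))q/(r\log q)}$. For $\tau_k=ck^r$, we determine the
Kolmogorov $n$-widths up to constant factors for large $n$ and all $d\ge n$,
and we show that modified weights attain them.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
Fast multipole methods \cite{GR87} replace a kernel function in the farfield
by a degenerate approximation. If the data sites have many coordinates of
decreasing importance, it is natural to build this approximation from
polynomials of weighted total degree. Harbrecht, Multerer and Quizi
\cite{HMQ24} have developed such a method. Their central estimate, modeled on
the analysis of sparse quadrature in \cite{HHPS18}, concerns functions that
extend analytically to the distance $\tau_k$ in the $k$-th variable. If
$\{\tau_k^{-1}\}\in\ell^1$, it bounds the error for the weighted degree $q$
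by a multiple of
\[
2^{d}\,|\Lambda_{\bs\omega,q,d-1}|\,e^{-q},
\]
where $\Lambda_{\bs\omega,q,d-1}$ is the set of admissible exponents in
$d-1$ variables. The bound is therefore exponential in the dimension.
Moreover, for algebraically growing radii and large $d$, the size of the
index set consumes part of the rate.

Most other estimates for this problem are obtained by adding up bounds for
the omitted expansion coefficients, see \cite{CD15} for a survey. In fixed
dimension, the resulting tail sums have been analyzed sharply in
\cite{GO16,TWZ17}. They exceed $e^{-q}$ by a power of $q$ that grows with
$d$, while Bernstein--Walsh theory \cite{BL18} identifies the exponential
rate only. For radii of order $k^r$, tail sums give dimension independent
bounds $\mathcal{O}(e^{-\theta q})$ for $\theta<1-1/r$, see
\cite[Section 5.2]{DLS26} for a recent instance. In terms of the number $n$
of degrees of freedom, the weighted $\ell^2$-estimates of \cite{BDGJP21}
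yield the rates $n^{-t}$, $t<r-1/2$, for functions that are bounded on
polydiscs. Recently, Li and Zhang \cite{LZ26} have shown that holomorphic
maps preserve the algebraic decay of Kolmogorov widths up to an arbitrarily
small loss in the exponent. In our setting, this corresponds to the rates
$n^{-t}$ for all $t<r$, and we do not claim the exponent $r$ as new. None of
these results determines the order of the worst-case error.

This article gives upper and lower bounds for that error. For arbitrary
radii, Theorem~\ref{th:general} replaces both factors in front of $e^{-q}$ by
an explicit product over the first $m$ coordinates. Here, $m\le d$ is, up to
one, the largest number of variables in a single admissible monomial. If
$\{\tau_k^{-1}\}\in\ell^2$, the error is $\mathcal{O}(3^me^{-q})$ uniformly
in $d$. This needs analyticity in a Bernstein polyellipse only, and for that
larger class there is a lower bound of order $2^me^{-q}$.

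For the class considered in \cite{HMQ24}, we obtain matching bounds in three
situations. For fixed $d$ and fixed radii, the worst-case error is of exact
order $q^{-1/2}e^{-q}$, see Theorem~\ref{th:fixed}. If $\tau_k$ is of order
$k^r$ for some $r>0$, its supremum over all dimensions is
\[
\exp\bigg(-q+\Big(\frac{\log 2}{r}+o(1)\Big)\frac{q}{\log q}\bigg),
\]
see Theorem~\ref{th:algebraic}. Finally, if $\tau_k=ck^r$ with $c,r>0$, then
for large $n$ and all $d\ge n$ the smallest error that any linear space of
dimension $n$ can achieve is of exact order
\[
n^{-r}(\log n)^{-3r/4}\exp\Big(2r(2c)^{-1/(2r)}\sqrt{\log n}\Big),
\]
see Theorem~\ref{th:widths}. This order is attained by a weighted total
degree space, but its weights differ from those in \cite{HMQ24}.

The upper bounds avoid estimating individual coefficients. We collect the
whole tensor product expansion in one Dirichlet series, following an idea of
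Bohr \cite{Bohr13}, and truncate this series with the multipliers that
Babenko \cite{Bab58} used for the disc, see also \cite[Chapter VIII]{Pin85}.
The dimension drops out because all but a few coordinates contribute a factor
of at most one to the bound for the Dirichlet series.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:univariate}
contains the univariate estimates, which are combined in
Section~\ref{sec:approximation} to prove the error bounds.
Section~\ref{sec:widths} treats the choice of the weights and the Kolmogorov
widths. The consequences for the farfield of a kernel are drawn in
Section~\ref{sec:multipole}, and Section~\ref{sec:conclusion} closes with
what remains open.

We write $A\lesssim B$ or $B\gtrsim A$ if $A\le CB$ with a constant $C$, and
$A\sim B$ if both $A\lesssim B$ and $B\lesssim A$. The constants may depend
on the sequence of radii. They never depend on $q$ or $n$, and they depend on
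$d$ only in Theorem~\ref{th:fixed}.

\section{Problem statement}\label{sec:problem}
We work on the cube $I^d$ with $I\isdef[-1,1]$. To a radius $\tau>0$, we
associate
\[
\rho\isdef2\tau+\sqrt{1+4\tau^2},\qquad\omega\isdef\log\rho,\qquad
\kappa\isdef3+\frac{8}{\rho^2-1},
\]
so that $\sinh\omega=2\tau$, and the open sets
\[
\Sigma(\tau)\isdef\{z\in\Cbb:\dist(z,I)<2\tau\},\qquad
\Ecal(\rho)\isdef\{\cosh(u+i\phi):0\le u<\omega,\ \phi\in\Rbb\}.
\]
Up to its boundary, $\Sigma(\tau)$ is the region used in \cite{HMQ24},
transported from $[0,1]$ to $I$. The boundary will play no role, since all
our lower bounds come from entire functions. The Bernstein ellipse
$\Ecal(\rho)$ has the minor semi-axis $2\tau$. Together with the identity
\begin{equation}\label{eq:geometry}
|\cosh(u+i\phi)-\cos\phi|^2=\sinh^2u-2(\cosh u-1)\cos^2\phi,
\end{equation}
this shows
\begin{equation}\label{eq:inclusions}
\{|z|<2\tau\}\subset\Ecal(\rho)\subset\Sigma(\tau)\subset\{|z|<1+2\tau\}.
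\end{equation}

From now on, $0<\tau_1\le\tau_2\le\dots$ is a sequence of radii with
associated numbers $\rho_k$, $\omega_k$, $\kappa_k$, and
\[
\bS\isdef\Sigma(\tau_1)\times\dots\times\Sigma(\tau_d),\qquad
\bE\isdef\Ecal(\rho_1)\times\dots\times\Ecal(\rho_d).
\]
For positive weights $\bs\nu=\{\nu_k\}$ and a real number $q\ge0$, we put
\[
\Lambda_{\bs\nu,q,d}\isdef\{\bs\alpha\in\Nbb_0^d:\bs\nu\cdot\bs\alpha\le q\},
\qquad
\Pcal_{\bs\nu,q}\isdef\spn\{\bs x^{\bs\alpha}:\bs\alpha\in\Lambda_{\bs\nu,q,d}\}.
\]
The supremum norm on a set $D$ is denoted by $\|\cdot\|_D$, the space of
bounded analytic functions on a domain $D$ by $H^\infty(D)$, and the space of
univariate polynomials of degree at most $n$ by $\Pi_n$.

\begin{definition}
Let $D\in\{\bE,\bS\}$. The \emph{worst-case error} of a linear subspace
$V\subset C(I^d)$ and the \emph{Kolmogorov $n$-width} are
\[
E(V,D)\isdef\sup_{\substack{v\in H^\infty(D)\\ \|v\|_D\le1}}\
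\inf_{p\in V}\|v-p\|_{I^d},\qquad
w_n(D)\isdef\inf_{\dim V\le n}E(V,D).
\]
\end{definition}

By \eqref{eq:inclusions}, we have $E(V,\bS)\le E(V,\bE)$. In this notation,
\cite[Theorem 4.6]{HMQ24} gives, for $\{\tau_k^{-1}\}\in\ell^1$,
\begin{equation}\label{eq:HMQ}
E(\Pcal_{\bs\omega,q},\bS)\le c_\Pi|\Lambda_{\bs\omega,q,d-1}|2^{d+1}e^{-q},
\qquad c_\Pi\isdef\prod_{k=1}^\infty\frac{\rho_k+1}{\rho_k-1}.
\end{equation}
The approximant there is assembled from univariate best approximations. We
shall use explicit linear operators with values in the same space instead.
The following number takes over the role of the dimension.

\begin{definition}\label{def:m}
The \emph{interaction order} $m=m(q,d)$ is the smallest $j\le d$ with
$\omega_1+\dots+\omega_j>q$. If there is no such $j$, we set $m\isdef d$.
\end{definition}

\section{Generating functions of univariate expansions}\label{sec:univariate}
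In this section, a single radius $\tau>0$ is fixed. Operator norms are taken
from $H^\infty(\Ecal(\rho))$ to $C(I)$.

\begin{definition}\label{def:expansion}
An \emph{expansion of radius} $R>1$ is a sequence of operators
$\Delta_nf=\big(\int f\dd\mu_n\big)p_n$, $n\in\Nbb_0$, with $p_n\in\Pi_n$ and
complex measures $\mu_n$ of compact support in $\Ecal(\rho)$, such that
$\sum_nt^n\|\Delta_n\|<\infty$ for $0<t<R$ and $\sum_n\Delta_nf=f$ on $I$ for
all $f\in H^\infty(\Ecal(\rho))$. Its \emph{generating function} and its
\emph{growth function} are
\[
W(z)\isdef\sum_{n=0}^\infty z^n\Delta_n\quad(|z|<R),\qquad
\Gamma(t)\isdef\sup_{|z|<t}\|W(z)\|\quad(0<t\le R).
\]
\end{definition}

\begin{lemma}\label{lem:taylor}
If $2\tau>1$, the Taylor expansion $(\Delta_nf)(x)=f^{(n)}(0)x^n/n!$ is an
expansion of radius $2\tau$, and $\Gamma(t)\le1$ for $t\le2\tau$.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{eq:inclusions} and Cauchy's formula.
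The second one holds because $(W(z)f)(x)=f(zx)$.
\end{proof}

The Chebyshev expansion $f=\sum_nc_nT_n$, that is $\Delta_nf=c_nT_n$, has the
larger radius $\rho$, due to the classical bound
$|c_n|\le2\rho^{-n}\|f\|_{\Ecal(\rho)}$. Its measures $\mu_n$ live on $I$ and
have total variation at most $2$. Its generating function is still a
contraction on a smaller disc. This is a relative of Bohr's inequality
\cite{Bohr14}, which has been studied for ellipses in \cite{KS05}, and we
prove it by a positivity argument of the kind that is customary there.

\begin{lemma}\label{lem:chebyshev}
The Chebyshev expansion satisfies $\Gamma(t)\le\max\{1,\kappa t/\rho\}$ for
$t\le\rho$.
\end{lemma}

\begin{proof}
Let $\|f\|_{\Ecal(\rho)}\le1$ and $x=\cos\vartheta\in I$, and put
$u(z)\isdef\sum_{n\ge1}c_n\cos(n\vartheta)z^n$. We have to show that
$h(w)\isdef c_0+u(\rho w)$ satisfies $|h(w)|\le\max\{1,\kappa|w|\}$ for
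$|w|<1$.

Let $g$ be a weak-$*$ limit point of the functions
$\phi\mapsto f(\cosh(\omega'+i\phi))$ as $\omega'\nearrow\omega$. Then
$|g|\le1$ almost everywhere, and $g$ has the Fourier series
\[
c_0+\frac12\sum_{n\ge1}c_n\big(\rho^ne^{in\phi}+\rho^{-n}e^{-in\phi}\big).
\]
With the Poisson kernel $P_w(\phi)=1+2\Re\sum_{n\ge1}w^ne^{-in\phi}$, we
define
\[
S_w(\phi)\isdef P_{we^{i\vartheta}}(\phi)+P_{we^{-i\vartheta}}(\phi)-2
=4\Re\sum_{n\ge1}\cos(n\vartheta)w^ne^{-in\phi}.
\]
Denoting the mean over a period by $\langle\cdot\rangle$, we find
$\langle gS_w\rangle=u(\rho w)+u(\overline{w}/\rho)$. Set $w_0\isdef w$ and
$w_{j+1}\isdef\overline{w_j}/\rho^2$. Then
$\langle gS_{w_j}\rangle=u(\rho w_j)+u(\rho w_{j+1})$, and telescoping gives
\[
h(w)=\langle gH_w\rangle,\qquad H_w\isdef1+\sum_{j=0}^\infty(-1)^jS_{w_j}.
\]
The function $H_w$ is real and has mean one. For $b\isdef|w|$, we have
$P_w\ge(1-b)/(1+b)$ and hence
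\begin{equation}\label{eq:Sbounds}
1+S_w\ge\frac{1-3b}{1+b},\qquad|S_w|\le\frac{4b}{1-b},\qquad
\langle|1+S_w|\rangle\le3,\qquad\langle|S_w|\rangle\le8b.
\end{equation}
The last bound follows from the second one if $b\le1/2$ and from
$\langle|S_w|\rangle\le4$ otherwise.

Since $|w_j|=b\rho^{-2j}$, the last two bounds in \eqref{eq:Sbounds} yield
$|h(w)|\le3+8/(\rho^2-1)=\kappa$ for all $|w|<1$. If $b\le1/\kappa$, then
$b\le1/3$ and thus $1/(1-b)\le2/(1+b)$. The first two bounds now give
\[
H_w\ge\frac{1-3b}{1+b}-\frac{4b}{(1-b)(\rho^2-1)}
\ge\frac{1-\kappa b}{1+b}\ge0,
\]
so that $|h(w)|\le\langle H_w\rangle=1$. Finally, the maximum principle for
$h(w)/w$ on the annulus $1/\kappa<|w|<1$ shows $|h(w)|\le\kappa|w|$ there.
\end{proof}

\section{Weighted total degree approximation}\label{sec:approximation}
\subsection{The approximation operator}
For a complex measure $\mu$ with compact support in a domain $D$, let
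$\|\mu\|_*$ be the norm of the functional $f\mapsto\int f\dd\mu$ on
$H^\infty(D)$. For such measures $\mu^{(k)}$ on domains $D_k$ and for
$v\in H^\infty(D_1\times\dots\times D_d)$, we have
\begin{equation}\label{eq:tensor}
\bigg|\int v\dd\big(\mu^{(1)}\otimes\dots\otimes\mu^{(d)}\big)\bigg|
\le\|v\|_{D_1\times\dots\times D_d}\prod_{k=1}^d\|\mu^{(k)}\|_*.
\end{equation}
Indeed, integration in the first variable produces an analytic function of
the other variables that is bounded by
$\|\mu^{(1)}\|_*\|v\|_{D_1\times\dots\times D_d}$, and we may iterate.

We now choose an expansion in each coordinate, with radius $R_k$, generating
function $W_k$ and growth function $\Gamma_k$, and write
$\Delta_{\bs\alpha}\isdef\Delta_{\alpha_1}\otimes\dots\otimes\Delta_{\alpha_d}$.
For $\theta>0$, we define the linear operator
\begin{equation}\label{eq:Q}
Q^\theta_{\bs\nu,q}\colon H^\infty(\bE)\to\Pcal_{\bs\nu,q},\qquad
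Q^\theta_{\bs\nu,q}v\isdef\sum_{\bs\alpha\in\Lambda_{\bs\nu,q,d}}
\big(1-e^{-2\theta(q-\bs\nu\cdot\bs\alpha)}\big)\Delta_{\bs\alpha}v.
\end{equation}

\begin{lemma}\label{lem:main}
If $e^{\theta\nu_k}\le R_k$ for $k=1,\dots,d$, then every
$v\in H^\infty(\bE)$ satisfies
\[
\|v-Q^\theta_{\bs\nu,q}v\|_{I^d}\le
e^{-\theta q}\|v\|_{\bE}\prod_{k=1}^d\Gamma_k(e^{\theta\nu_k}).
\]
\end{lemma}

\begin{proof}
Fix $\bs x\in I^d$ and consider the Dirichlet series
\begin{equation}\label{eq:F}
F(s)\isdef\sum_{\bs\alpha\in\Nbb_0^d}
e^{s\,\bs\nu\cdot\bs\alpha}(\Delta_{\bs\alpha}v)(\bs x),\qquad\Re s<\theta.
\end{equation}
It converges absolutely by \eqref{eq:tensor}. Its partial sum over
$\{0,\dots,J\}^d$ is the integral of $v$ against the product of the measures
$\sum_{n\le J}e^{ns\nu_k}p_n(x_k)\mu_n$. As $J\to\infty$, these measures
converge in $\|\cdot\|_*$ to the functionals
$f\mapsto(W_k(e^{s\nu_k})f)(x_k)$, which are point evaluations if $s=0$.
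Therefore, \eqref{eq:tensor} gives
\[
F(0)=v(\bs x),\qquad
|F(s)|\le\|v\|_{\bE}\prod_{k=1}^d\Gamma_k(e^{\theta\nu_k}).
\]

Let $0<\beta<\theta$. For $y\in\Rbb$, the Fourier transform of the Cauchy
density yields
\[
\int_\Rbb e^{(\beta+it)y}\frac{\beta\dd t}{\pi(\beta^2+t^2)}=e^{\beta(y-|y|)},
\]
which equals $1$ for $y\ge0$ and $e^{2\beta y}$ for $y\le0$. We insert
$y=\bs\nu\cdot\bs\alpha-q$, multiply by $(\Delta_{\bs\alpha}v)(\bs x)$ and sum
over $\bs\alpha$. This results in the error representation
\begin{equation}\label{eq:representation}
(v-Q^\beta_{\bs\nu,q}v)(\bs x)
=\int_\Rbb F(\beta+it)e^{-q(\beta+it)}\frac{\beta\dd t}{\pi(\beta^2+t^2)}.
\end{equation}
Its right-hand side is bounded by $e^{-\beta q}\sup|F|$. Since \eqref{eq:Q}
is a finite sum, we may let $\beta\nearrow\theta$.
\end{proof}

The lower bounds use the classical extremal property of the products
$T_{\bs\alpha}(\bs x)\isdef\prod_kT_{\alpha_k}(x_k)$.

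\begin{lemma}\label{lem:extremal}
If $\bs\alpha\in\Nbb_0^d\setminus\Lambda_{\bs\nu,q,d}$, then
$\|T_{\bs\alpha}-p\|_{I^d}\ge1$ for all $p\in\Pcal_{\bs\nu,q}$.
\end{lemma}

\begin{proof}
Put $\ell_0(f)\isdef f(1)$ and
$\ell_n(f)\isdef\frac1{2n}\sum_{j=0}^{2n-1}(-1)^jf(\cos(j\pi/n))$ for
$n\ge1$. These functionals have norm one on $C(I)$ and satisfy
$\ell_n(T_n)=1$ and $\ell_n(T_j)=0$ for $j<n$. Each
$\bs\beta\in\Lambda_{\bs\nu,q,d}$ has a component $\beta_k<\alpha_k$. Hence,
$\ell_{\alpha_1}\otimes\dots\otimes\ell_{\alpha_d}$ vanishes on
$\Pcal_{\bs\nu,q}$ and maps $T_{\bs\alpha}$ to one.
\end{proof}

\subsection{Arbitrary radii}
Our first theorem requires no growth of the radii at all.

\begin{theorem}\label{th:general}
For all radii $0<\tau_1\le\tau_2\le\dots$, all $d\ge1$ and all $q\ge0$, we
have, with $m$ from Definition~\ref{def:m},
\[
\frac{e^{-q}}{2\rho_1}\prod_{k=1}^m\frac{2}{1+\rho_k^{-2}}
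\le E(\Pcal_{\bs\omega,q},\bE)
\le e^{-q}\prod_{k=1}^m\bigg(3+\frac{8}{\rho_k^2-1}\bigg).
\]
The upper bound is achieved by a linear operator and also holds for $\bS$.
\end{theorem}

\begin{proof}
We use the Chebyshev expansion in every coordinate. For $0\le\sigma<1$,
Lemmas~\ref{lem:chebyshev} and~\ref{lem:main} with $\theta=1-\sigma$ yield
\begin{equation}\label{eq:sigma}
E(\Pcal_{\bs\omega,q},\bE)\le e^{-q}e^{\sigma q}
\prod_{k=1}^d\max\{1,\kappa_k\rho_k^{-\sigma}\}.
\end{equation}
If $m=d$, we take $\sigma=0$. Otherwise, $\omega_1+\dots+\omega_m>q$, and we
set $\sigma\isdef(\log\kappa_m)/\omega_m$. The sequence
$\kappa_k\rho_k^{-\sigma}$ is nonincreasing and equals one for $k=m$. If
$\sigma<1$, the right-hand side of \eqref{eq:sigma} is therefore
\[
e^{-q}e^{\sigma(q-\omega_1-\dots-\omega_m)}\prod_{k=1}^m\kappa_k
\le e^{-q}\prod_{k=1}^m\kappa_k.
\]
If $\sigma\ge1$, then $\kappa_k\ge\rho_k$ for $k\le m$. The asserted upper
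bound thus exceeds one, and the zero operator achieves it.

For the lower bound, we start from the index whose first $m-1$ components are
one and whose other components vanish. It belongs to
$\Lambda_{\bs\omega,q,d}$. We increase its first component until it leaves
this set. The resulting index $\bs\alpha$ satisfies
$\bs\omega\cdot\bs\alpha\le q+\omega_1$. For $n\ge1$, we have
$\|T_n\|_{\Ecal(\rho)}\le\cosh(n\omega)\le\rho^n(1+\rho^{-2})/2$, where the
last factor lies between $1/2$ and $1$. Consequently,
\[
\|T_{\bs\alpha}\|_{\bE}\le\rho_1e^q\prod_{k=1}^{m-1}\frac{1+\rho_k^{-2}}2
\le2\rho_1e^q\prod_{k=1}^{m}\frac{1+\rho_k^{-2}}2,
\]
and Lemma~\ref{lem:extremal} finishes the proof.
\end{proof}

\begin{corollary}\label{cor:general}
If $\{\tau_k^{-1}\}\in\ell^2$, then uniformly in $d$ and $q$
\[
2^me^{-q}\lesssim E(\Pcal_{\bs\omega,q},\bE)\lesssim3^me^{-q}.
\]
For general radii, $\sup_dE(\Pcal_{\bs\omega,q},\bE)=e^{-q+o(q)}$ holds as
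$q\to\infty$ if and only if $\tau_k\to\infty$.
\end{corollary}

\begin{proof}
The first claim follows from $\sum_k\rho_k^{-2}<\infty$. If
$\tau_k\to\infty$, then $\omega_1+\dots+\omega_{m-1}\le q$ forces $m=o(q)$
uniformly in $d$, and both products in Theorem~\ref{th:general} lie between
$1$ and $\kappa_1^m$. If the radii are bounded, then $m\gtrsim q$ for large
$d$, and each factor in the lower bound is at least $2/(1+\rho_1^{-2})>1$.
\end{proof}

\begin{remark}
The upper bound of Theorem~\ref{th:general} is smaller than \eqref{eq:HMQ}
for every $d$ and $q$. Indeed, $\kappa_k<4(\rho_k+1)/(\rho_k-1)$, and
$|\Lambda_{\bs\omega,q,d-1}|\ge2^{m-1}$ implies
$2^{d+1}|\Lambda_{\bs\omega,q,d-1}|\ge2^{d+m}\ge4^m$. For the parameters
$\tau_k=k^2$, $d=20$ and $q=10$, which occur in \cite[Section 6.1]{HMQ24},
one finds $m=4$. The factor in front of $e^{-q}$ is then less than $100$,
compared with more than $2^{24}$ in \eqref{eq:HMQ}.
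\end{remark}

\subsection{Fixed dimension}
For fixed $d$, Theorem~\ref{th:general} shows that the error on $\bE$ is of
exact order $e^{-q}$. The boundary of $\Sigma(\tau)$ touches the ellipse in
two points only. This allows us to move the path of integration in
\eqref{eq:representation} and to gain a further factor.

\begin{theorem}\label{th:fixed}
Let $d$ and $\tau_1,\dots,\tau_d$ be fixed. For all sufficiently large $q$,
we have
\[
E(\Pcal_{\bs\omega,q},\bS)\sim q^{-1/2}e^{-q},
\]
with constants that depend on $d$ and on the radii.
\end{theorem}

\begin{proof}
Let $\|v\|_{\bS}\le1$, let $x_k=\cos\vartheta_k$, and let $F$ be the series
\eqref{eq:F} for the Chebyshev expansions and $\bs\nu=\bs\omega$. For
$1/2<\Re s<1$, the identity $T_n(\cosh\zeta)=\cosh(n\zeta)$ implies
\[
\big(W_k(e^{s\omega_k})f\big)(x_k)
=f\big(\cosh(s\omega_k+i\vartheta_k)\big)
+f\big(\cosh(s\omega_k-i\vartheta_k)\big)
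-\big(W_k(e^{-s\omega_k})f\big)(x_k).
\]
For all $\Re s>1/2$, the last term is the integral of $f$ against a measure
on $I$ that depends analytically on $s$ and has total variation at most
$2\sum_{n\ge0}\rho_k^{-n/2}$. Multiplying out the tensor product represents
$F$ as a sum of $3^d$ terms. They are analytic and uniformly bounded as long
as $\Re s>1/2$ and all points $\cosh(s\omega_k\pm i\vartheta_k)$ stay in
$\Sigma(\tau_k)$.

Choose $\eta\in(0,1/4]$ with $\eta\omega_k\sinh(4\omega_k)<2(\cosh\omega_k-1)$
for $k\le d$. We claim that $\cosh(u+i\phi)\in\Sigma(\tau_k)$ whenever
$0<u<\omega_k(1+\eta\cos^2\phi)$. This is clear for $u<\omega_k$. Otherwise,
$\cos\phi\neq0$, and the mean value theorem gives
\[
\sinh^2u-\sinh^2\omega_k\le\eta\omega_k\sinh(4\omega_k)\cos^2\phi
<2(\cosh u-1)\cos^2\phi,
\]
so the claim follows from \eqref{eq:geometry}. Hence, $F$ extends
analytically, with $|F|\lesssim1$, to the region
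\[
\tfrac12<\Re s<1+\eta\chi(\Im s),\qquad
\chi(t)\isdef\min_{k\le d,\,\pm}\cos^2(t\omega_k\pm\vartheta_k).
\]
The function $\chi$ is Lipschitz continuous with constant at most $\omega_d$.

Let $q\ge4$ and $\beta\isdef1-1/q$. Formula \eqref{eq:representation} reads
\[
(v-Q^\beta_{\bs\omega,q}v)(\bs x)
=\frac{\beta}{\pi i}\int_{\Re s=\beta}\frac{F(s)e^{-qs}}{s(2\beta-s)}\dd s.
\]
By Cauchy's theorem, we may integrate along $s=\beta+\eta\chi(t)+it$ instead.
Between the two paths, both $s$ and $2\beta-s$ have real part at least $1/2$.
Thus, uniformly in $\bs x$,
\[
|(v-Q^\beta_{\bs\omega,q}v)(\bs x)|
\lesssim e^{-q}\sum_{k\le d,\,\pm}\int_\Rbb
\frac{e^{-\eta q\cos^2(t\omega_k\pm\vartheta_k)}}{1+t^2}\dd t
\lesssim q^{-1/2}e^{-q},
\]
because the integral of each numerator over any interval of length one is
$\lesssim q^{-1/2}$.

For the lower bound, let $n\isdef\lfloor q/\omega_1\rfloor+1$,
$\xi\isdef n/\cosh\omega_1$ and $v(\bs x)\isdef\cos(\xi x_1-n\pi/2)$. Then
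$\|v\|_{\bS}\le e^{\xi\sinh\omega_1}=e^{n\tanh\omega_1}$. By the Jacobi--Anger
expansion \cite[\S10.12]{DLMF}, the $n$-th Chebyshev coefficient of $v$ in
$x_1$ is $2J_n(\xi)$, with the Bessel function $J_n$. Every
$p\in\Pcal_{\bs\omega,q}$ has degree less than $n$ in $x_1$, so that
$\|v-p\|_{I^d}\ge|J_n(\xi)|$. Debye's formula \cite[(10.19.3)]{DLMF} states
that
\[
J_n(n/\cosh\omega_1)=\big(1+o(1)\big)
\frac{e^{n(\tanh\omega_1-\omega_1)}}{\sqrt{2\pi n\tanh\omega_1}}
\qquad\text{as }n\to\infty.
\]
Since $n\omega_1\le q+\omega_1$, the lower bound follows.
\end{proof}

\subsection{Algebraically growing radii}
If the radii grow algebraically and the dimension is large, the correct base
in Corollary~\ref{cor:general} is $2$. To reach it, we switch to the Taylor
expansion in the less important coordinates.

\begin{theorem}\label{th:algebraic}
Let $\tau_k\sim k^r$ for some $r>0$ and let $D\in\{\bE,\bS\}$. Then, as
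$q\to\infty$,
\[
\sup_{d\ge1}E(\Pcal_{\bs\omega,q},D)
=\exp\bigg(-q+\Big(\frac{\log2}{r}+o(1)\Big)\frac{q}{\log q}\bigg).
\]
The upper bound only requires $\tau_k\gtrsim k^r$.
\end{theorem}

\begin{proof}
Let $j\isdef\lceil q/(\log q)^2\rceil$, where $q$ is so large that
$2\tau_j>1$, and put
\[
\sigma\isdef\frac1{\omega_j}\log\frac{\rho_j}{2\tau_j}\in(0,1),\qquad
\theta\isdef1-\sigma.
\]
The quotients $\rho_k/(2\tau_k)=2/(1-\rho_k^{-2})$ decrease to $2$. For
$k\ge j$, we therefore have
$\rho_k^\theta\le\rho_k\rho_j^{-\sigma}=2\tau_j\rho_k/\rho_j\le2\tau_k$.
Lemma~\ref{lem:main} thus applies with the Taylor expansion for $k\ge j$ and
the Chebyshev expansion for $k<j$. For every $d$, it gives
\[
E(\Pcal_{\bs\omega,q},\bE)\le\kappa_1^{\,j}e^{-q+\sigma q}.
\]
As $\omega_j\ge(r+o(1))\log q$, we have $\sigma\le(\log2+o(1))/(r\log q)$.
Together with $j=o(q/\log q)$, this proves the upper bound.

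For the lower bound, let $d$ be so large that $\omega_1+\dots+\omega_d>q$.
Then $q<\omega_1+\dots+\omega_m\le q+\omega_m$, and
$\omega_k=r\log k+\mathcal{O}(1)$ implies $m=(1+o(1))q/(r\log q)$ and
$\omega_m=o(m)$. By Lemma~\ref{lem:extremal}, the monomial
$v(\bs x)=x_1\cdots x_m$ has distance one from $\Pcal_{\bs\omega,q}$. In view
of \eqref{eq:inclusions} and $(1+2\tau_k)/\rho_k\to1/2$, it satisfies
\[
\|v\|_{\bS}\le\prod_{k=1}^m(1+2\tau_k)=e^q\,2^{-m+o(m)}.
\]
Hence, $E(\Pcal_{\bs\omega,q},\bS)\ge e^{-q}2^{m-o(m)}$.
\end{proof}

\section{Optimal weights and Kolmogorov widths}\label{sec:widths}
Theorem~\ref{th:algebraic} rules out a bound $\mathcal{O}(e^{-q})$ that is
uniform in $d$ for the weights $\bs\omega$. Such a bound does hold after a
modification of the weights. Assume that there is $k_0\ge0$ with $2\tau_k>1$
for all $k>k_0$, and put
\begin{equation}\label{eq:weights}
\omega_k^\star\isdef
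\begin{cases}\omega_k,&k\le k_0,\\ \log(2\tau_k),&k>k_0.\end{cases}
\end{equation}
Let $Q^\star_q$ be the operator \eqref{eq:Q} for the weights
$\bs\omega^\star$ and $\theta=1$, with the Chebyshev expansion for $k\le k_0$
and the Taylor expansion for $k>k_0$. Lemmas~\ref{lem:taylor},
\ref{lem:chebyshev} and~\ref{lem:main} immediately give the next estimate.

\begin{corollary}\label{cor:star}
If $2\tau_k>1$ for all $k>k_0$, then, for all $d\ge1$, $q\ge0$ and
$v\in H^\infty(\bE)$,
\[
\|v-Q^\star_qv\|_{I^d}\le\kappa_1\cdots\kappa_{k_0}\,e^{-q}\|v\|_{\bE}.
\]
For $k_0=0$, the constant equals one.
\end{corollary}

The space $\Pcal_{\bs\omega^\star,q}$ is larger than $\Pcal_{\bs\omega,q}$,
so we have to count its dimension precisely. The link between such counts and
multiplicative partitions of integers has been exploited in \cite{BDGJP21}.
For $\lambda_k=\log(k+1)$ and unrestricted exponents, the following lemma is
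contained in Oppenheim's asymptotic formula \cite{Opp27}. We need it for
perturbed weights and give a proof by the saddle point method.

\begin{lemma}\label{lem:count}
Let $\lambda_k>0$ satisfy $\lambda_k=\log(ak)+\mathcal{O}(k^{-\delta})$ with
$a,\delta>0$. Let $A(x)$ be the number of finitely supported sequences
$\bs\alpha$ in $\Nbb_0$ with $\bs\lambda\cdot\bs\alpha\le x$. Then, for all
sufficiently large $x$,
\[
A(x)\sim h(x)\isdef x^{-3/4}e^{x+2\sqrt{x/a}}.
\]
The same holds if only sequences with entries in $\{0,1\}$ are counted.
\end{lemma}

\begin{proof}
For $\Re s>1$, the sum
$Z(s)\isdef\sum_{\bs\alpha}e^{-s\bs\lambda\cdot\bs\alpha}$ equals
$\prod_k(1-e^{-s\lambda_k})^{-1}$ in the first case and
$\prod_k(1+e^{-s\lambda_k})$ in the second. In both cases, the logarithm of
the $k$-th factor is $(ak)^{-s}+\mathcal{O}(k^{-1-\delta}+k^{-2})$, uniformly
for $1\le\Re s\le2$ and $|\Im s|\le1$. Moreover, the function
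$a^{-s}\zeta(s)-1/(a(s-1))$ is entire, where $\zeta$ is the Riemann zeta
function. Therefore,
\[
Z(1+z)=G(z)e^{1/(az)}\qquad\text{for }0<\Re z\le1,\ |\Im z|\le1,
\]
where $G$ is continuous on the closure of this rectangle and $G(0)>0$.

For large $x$, we put $\varepsilon\isdef(ax)^{-1/2}$ and
$M\isdef\varepsilon^{3/2}e^{1/(a\varepsilon)}$, so that
$Me^{(1+\varepsilon)x}\sim h(x)$. Let $\mu$ be the measure that places, for
each $\bs\alpha$, the mass $e^{-(1+\varepsilon)\bs\lambda\cdot\bs\alpha}$ at
the point $\bs\lambda\cdot\bs\alpha$. We smooth it with the Fej\'er kernel
\[
\psi(y)\isdef\int_{-1}^1(1-|t|)e^{ity}\dd t=\frac{\sin^2(y/2)}{(y/2)^2},
\qquad
(\psi*\mu)(y)=\int_{-1}^1(1-|t|)e^{ity}Z(1+\varepsilon+it)\dd t.
\]
Substituting $t=\varepsilon^{3/2}u$ and using
\[
\frac1{a(\varepsilon+it)}=\frac1{a\varepsilon}-itx
-\frac{u^2}{a(1+i\sqrt\varepsilon u)},
\]
we arrive at
\[
\frac{(\psi*\mu)(y)}{M}=\int_{|u|\le\varepsilon^{-3/2}}
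(1-|t|)\,G(\varepsilon+it)\,e^{it(y-x)}
\exp\bigg(-\frac{u^2}{a(1+i\sqrt\varepsilon u)}\bigg)\dd u.
\]
On the domain of integration, we have
$u^2/(1+\varepsilon u^2)\ge\frac12\min\{u^2,|u|^{2/3}\}$. The integrand thus
has an integrable majorant that is independent of $x$ and $y$. It follows
that $(\psi*\mu)(y)\lesssim M$ for all $y$ and, by dominated convergence,
that $(\psi*\mu)(x)/M\to G(0)\sqrt{\pi a}$ as $x\to\infty$.

Since $\psi\ge0$, and $\psi\ge1/2$ on $[-1,1]$, every interval of length one
has $\mu$-measure $\lesssim M$. Hence,
\[
A(x)=\int_{[0,x]}e^{(1+\varepsilon)y}\dd\mu(y)
\lesssim Me^{(1+\varepsilon)x}\sim h(x).
\]
As $\psi(y)\le\min\{1,4/y^2\}$, the complement of $[x-L,x+L]$ contributes
$\lesssim M/L$ to $(\psi*\mu)(x)$. For a sufficiently large fixed $L$, we
conclude that $\mu([x-L,x+L])\gtrsim M$. This gives
$A(x+L)\gtrsim h(x)\sim h(x+L)$ for all large $x$, which is the lower bound.
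\end{proof}

We can now show that the weights \eqref{eq:weights} are optimal up to a
constant factor, even among all linear spaces.

\begin{theorem}\label{th:widths}
Let $\tau_k=ck^r(1+\mathcal{O}(k^{-\delta}))$ with $c,r,\delta>0$, put
$a\isdef(2c)^{1/r}$, and let $D\in\{\bE,\bS\}$. There is $n_0$ such that,
uniformly for $d\ge n\ge n_0$,
\[
w_n(D)\sim n^{-r}(\log n)^{-3r/4}\exp\Big(2r\sqrt{(\log n)/a}\Big).
\]
The upper bound holds for all $d\ge1$ and is achieved by the operator
$Q^\star_q$ for a suitable $q$ with $\dim\Pcal_{\bs\omega^\star,q}\le n$.
\end{theorem}

\begin{proof}
The right-hand side equals $e^{-rx_n}$, where
\[
x_n\isdef\log n-2\sqrt{(\log n)/a}+\tfrac34\log\log n.
\]
From $\sqrt{x_n}=\sqrt{\log n}+\mathcal{O}(1)$, we obtain $h(x_n)\sim n$.
Furthermore, $h(x\pm L)/h(x)\to e^{\pm L}$ as $x\to\infty$ for every fixed
$L$.

Lemma~\ref{lem:count} applies to $\lambda_k=\omega_k^\star/r$. For a
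sufficiently large fixed $L$ and $q\isdef r(x_n-L)$, it yields
$|\Lambda_{\bs\omega^\star,q,d}|\le n$ for all $d$ and all large $n$.
Corollary~\ref{cor:star} then gives $w_n(\bE)\lesssim e^{-q}\sim e^{-rx_n}$.

Lemma~\ref{lem:count} also applies to $\lambda_k=\log(1+2\tau_k)/r$, with the
same value of $a$. For a sufficiently large fixed $L$ and all large $n$, it
provides $2n$ distinct sequences $\bs\alpha$ with entries in $\{0,1\}$ and
$\bs\lambda\cdot\bs\alpha\le x_n+L$. They involve only coordinates
$k\lesssim e^{x_n}=o(n)$, and hence only coordinates $k\le d$ if $n$ is
large. By \eqref{eq:inclusions}, the corresponding monomials satisfy
$\|\bs x^{\bs\alpha}\|_{\bS}\le e^{r(x_n+L)}$.

We finish with a standard orthogonality argument, compare
\cite[Lemma 2.5]{LZ26}. The $2n$ monomials are orthonormal in $L^2$ of the
uniform probability measure on $\{-1,1\}^d$. Let $\dim V\le n$, and let $P$
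be the orthogonal projection onto the restriction of $V$ to $\{-1,1\}^d$.
Bessel's inequality gives
$\sum_{\bs\alpha}\|P\bs x^{\bs\alpha}\|_{L^2}^2\le n$. One of the monomials
thus has $L^2$-distance, and a fortiori uniform distance, at least
$1/\sqrt2$ from $V$. Therefore, $w_n(\bS)\ge e^{-r(x_n+L)}/\sqrt2$. Since
$w_n(\bS)\le w_n(\bE)$, the proof is complete.
\end{proof}

\begin{remark}
Under the assumptions of Theorem~\ref{th:widths}, the weights $\bs\omega$ do
not attain the optimal order. For $n=\sup_d|\Lambda_{\bs\omega,q,d}|$,
Lemma~\ref{lem:count} with $\lambda_k=\omega_k/r$ gives
$q=r\log n+\mathcal{O}(\sqrt{\log n})$. Theorem~\ref{th:algebraic} then reads
\[
\sup_{d\ge1}E(\Pcal_{\bs\omega,q},\bS)
=n^{-r}\exp\bigg(\big(\log2+o(1)\big)\frac{\log n}{\log\log n}\bigg).
\]
\end{remark}

\section{Application to the fast multipole method}\label{sec:multipole}
Consider a kernel $\Kcal$ and the matrix
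$\bs K=[\Kcal(\bs x_i,\bs x_j)]_{i,j=1}^N$. As in \cite[Section 5]{HMQ24},
let it be partitioned into nearfield blocks, which are kept exactly, and
farfield blocks. Each farfield block belongs to a pair $B,B'$ of
axis-parallel bounding boxes. We denote by $\Kcal_{B,B'}$ the kernel pulled
back to $I^d\times I^d$ by the coordinatewise affine maps onto these boxes.
Given an operator $Q$ of the form \eqref{eq:Q}, we obtain a compressed matrix
$\widetilde{\bs K}$ by replacing $\Kcal_{B,B'}$ with the degenerate kernel
$(Q\otimes Q)\Kcal_{B,B'}$ in every farfield block.

\begin{corollary}\label{cor:fmm}
Assume that, for every farfield block, $\Kcal_{B,B'}$ extends analytically to
$\bE\times\bE$ and is bounded there by $c_\Kcal$. If
$\|v-Qv\|_{I^d}\le\varepsilon\|v\|_{\bE}$ for all $v\in H^\infty(\bE)$, then
the error in the Frobenius norm satisfies
\[
\|\bs K-\widetilde{\bs K}\|_F\le(2\varepsilon+\varepsilon^2)\,c_\Kcal N.
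\]
In particular, if $2\tau_k>1$ for $k>k_0$ and $Q=Q_q^\star$, then
$\|\bs K-\widetilde{\bs K}\|_F\lesssim e^{-q}c_\Kcal N$ uniformly in $d$.
\end{corollary}

\begin{proof}
With $R\isdef\operatorname{Id}-Q$, we have
$\operatorname{Id}\otimes\operatorname{Id}-Q\otimes Q
=R\otimes\operatorname{Id}+\operatorname{Id}\otimes R-R\otimes R$. For
$\bs x\in I^d$, the functional $v\mapsto(Rv)(\bs x)$ is given by a measure
with compact support in $\bE$ and has norm at most $\varepsilon$. By
\eqref{eq:tensor} for the two factors of $\bE\times\bE$, each entry of
$\bs K-\widetilde{\bs K}$ is thus bounded by
$(2\varepsilon+\varepsilon^2)c_\Kcal$. The last assertion follows from
Corollary~\ref{cor:star}.
\end{proof}

\begin{remark}
The assumption of Corollary~\ref{cor:fmm} is a condition on the shape of the
boxes. Suppose that the $k$-th edges of $B$ and $B'$ have length at most
$b_k\dist(B,B')$, where $\dist(B,B')>0$, and that
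$\sum_kb_k^2\tau_k^2\le1/16$. On $\bS\times\bS$, the difference of the two
arguments of the kernel then has the form $\bs z=\bs x-\bs y+\bs h$ with
$\bs x\in B$, $\bs y\in B'$ and $\|\bs h\|_2\le\dist(B,B')/2$. Thus,
$\|\Re\bs h\|_2+\|\Im\bs h\|_2<\|\bs x-\bs y\|_2$, which implies
$\Re\sum_kz_k^2>0$. The exponential kernel $e^{-\|\bs x-\bs y\|_2/\ell}$
therefore satisfies the assumption with $c_\Kcal=1$ for every length scale
$\ell>0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Neither the factor $2^d$ nor the size of the index set is needed in the error
bound for weighted total degree approximation. The prefactor is governed by
the number of variables that can interact in one monomial. We have found the
exact order of the error in fixed dimension, the second term of its exponent
for radii of order $k^r$, and the exact order of the Kolmogorov widths for
$\tau_k=ck^r$ in high dimension. For general radii, a gap between the bases
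$2$ and $3$ remains in Corollary~\ref{cor:general}. Our operators use
Chebyshev and Taylor coefficients. For an interpolation operator with
Lebesgue constant $L$, such as interpolation at the approximate Fekete points
of \cite{HMQ24}, the upper bounds of Sections~\ref{sec:approximation}
and~\ref{sec:widths} carry over with the usual additional factor $1+L$.

\end{document}
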